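# An Eckart–Young theorem for color images with the sharp rank factor 3/2

Claude

*Autonomous unpublished manuscript*

**Summary**

A color image is represented by a quaternion matrix with zero real part, but its truncated singular value decomposition usually has a nonzero real part. We ask how large the rank of an approximating color image must be if its error is to stay within a constant factor of the rank-$r$ truncation error. The answer is exactly $\lceil 3r/2\rceil$. At this rank, an explicit construction gives the factor $\sqrt{10/3}$ in the Frobenius norm, and no factor below $\sqrt3$ works for all $r$. A variant gives an absolute constant in every unitarily invariant norm. At every smaller rank the factor is unbounded, and between $r$ and $3r/2$ the worst-case error behaves like the square root of the truncation error. The usual method of deleting the real part can produce rank $4r$. We also show that computing the distance from a color image to the color images of rank at most $r$ is NP-hard.

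**KEYWORDS**

color images, Eckart–Young theorem, low rank, NP-hardness, pure quaternion

## 1 | INTRODUCTION

Quaternion matrices are widely used to process the three channels of a color image together. The red, green, and blue values of a pixel are placed on the three imaginary units, so that an image becomes a *pure* quaternion matrix, that is, one with zero real part [1]. In the work of Jia et al. [2], the authors proved that a low-rank quaternion matrix can be recovered from incomplete and corrupted entries, and they applied this result to image inpainting. One of their reasons for preferring quaternion matrices to third-order tensors is the Eckart–Young–Mirsky theorem. Truncating the singular value decomposition (SVD) gives a best low-rank approximation, whereas tensor rank is NP-hard to compute.

However, the truncated SVD of a color image need not be a color image. In the work of Song et al. [3], the authors pointed this out and proposed alternating projections for finding a nearest pure matrix of given rank. Tangent-space and nonnegative variants followed [4,5], and Chen and Ng [6] included the purity constraint in matrix completion. The convergence theory of alternating projections is local, and it does not bound the error by the singular values of the image. As far as we know, the only available bound of that kind comes from deleting the real part of the rank-$r$ truncation. This does not increase the Frobenius error, but the rank can grow to $4r$ (see proposition 5.1 in [3]).

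In this paper, we study how much of the Eckart–Young–Mirsky theorem survives among color images. If the singular values of an image are small after the $r$th one, is the image correspondingly close to a color image of rank $r$? If not, what rank is needed?

Our main result is that the required rank is $\lceil 3r/2\rceil$. More precisely, we prove the following.

(i) Rank $\lceil 3r/2\rceil$ gives the truncation error up to an absolute constant, and no smaller rank does.

(ii) Rank $r$ gives a square-root error bound, whose exponent cannot be improved at any rank below $3r/2$.

(iii) Rank $3r$, instead of $4r$, gives the Frobenius truncation error with no loss.

(iv) The approximation problem posed in [3] is NP-hard.

The proofs use the classical principal angles [7] between the column space of a quaternion matrix and the real vectors. Real subspaces of quaternion vector spaces were classified algebraically by Dlab and Ringel [8], but we need metric estimates and do not use their classification. Hardness results in the spirit of (iv) are known for weighted low-rank approximation [9] and for quadratic optimization over Grassmannians [10].

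Section 2 fixes the notation. Section 3 states the theorems and derives the upper bounds from six lemmas. Section 4 gives the examples that prove the lower bounds, and Section 5 concludes. The lemmas and the hardness theorem are proved in the Appendix.

## 2 | PRELIMINARIES OF QUATERNION MATRICES

Let $\mathbb Q$ denote the quaternions, with $\mathbf i^2=\mathbf j^2=\mathbf k^2=\mathbf{ijk}=-1$. Quaternion vectors and matrices are written in boldface, and real ones in ordinary type. For
$$\mathbf A=A_0+A_1\mathbf i+A_2\mathbf j+A_3\mathbf k\in\mathbb Q^{n_1\times n_2},$$
put $\operatorname{Re}\mathbf A=A_0$ and $\operatorname{Im}\mathbf A=\mathbf A-A_0$. As in [3], we identify color images with pure matrices and impose no bounds on pixel values.

We use the real inner product $\langle\mathbf A,\mathbf B\rangle=\operatorname{Re}\operatorname{Tr}(\mathbf A^*\mathbf B)$. The rank of $\mathbf A$ is the quaternion dimension of $\operatorname{range}(\mathbf A)=\{\mathbf{Az}:\mathbf z\in\mathbb Q^{n_2}\}$, so this space has real dimension $4\operatorname{rank}(\mathbf A)$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The symbol $|||\cdot|||$ denotes any unitarily invariant norm, that is, a symmetric gauge function of the singular values. As for complex matrices,
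$$|||\mathbf{CAD}|||\le\|\mathbf C\|\;|||\mathbf A|||\;\|\mathbf D\|$$
for square $\mathbf C$ and $\mathbf D$.

**Theorem 1** (See the works of Zhang [11] and Mirsky [12]). *Every quaternion matrix has an SVD $\mathbf A=\sum_t\sigma_t\mathbf u_t\mathbf v_t^*$ with $\sigma_1\ge\sigma_2\ge\dots\ge0$. The truncation $\mathbf A_r=\sum_{t\le r}\sigma_t\mathbf u_t\mathbf v_t^*$ minimizes $|||\mathbf A-\mathbf L|||$ over all quaternion matrices $\mathbf L$ of rank at most $r$.*

The second assertion follows from the complex case through the complex adjoint matrix, in which each singular value appears twice.

The real part is an average of four unitary conjugates:
$$\operatorname{Re}\mathbf A=\frac14\sum_{\vartheta\in\{1,\mathbf i,\mathbf j,\mathbf k\}}\vartheta\mathbf A\vartheta^*.$$
Hence $\operatorname{Re}$ preserves the positive semidefinite order $\preceq$, and
$$|||\operatorname{Re}\mathbf A|||\le|||\mathbf A|||,\qquad \mathbf P\preceq4\operatorname{Re}\mathbf P\quad\text{whenever }\mathbf P\succeq0.\tag{1}$$

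**Definition 1.** The *unfolding rank* of $\mathbf L=L_0+L_1\mathbf i+L_2\mathbf j+L_3\mathbf k$ is $d(\mathbf L)=\operatorname{rank}[L_0,L_1,L_2,L_3]$.

By writing out the components, we obtain
$$d(\mathbf L)=\dim\{\operatorname{Re}\mathbf y:\mathbf y\in\operatorname{range}(\mathbf L)\},\qquad d(\mathbf L^*)=\dim\operatorname{span}_{\mathbb R}\{\text{columns of }\mathbf L\}.\tag{2}$$

## 3 | LOW-RANK APPROXIMATION OF COLOR IMAGES

For a pure matrix $\mathbf A$, we compare
$$e_r(\mathbf A)=|||\mathbf A-\mathbf A_r|||\qquad\text{and}\qquad p_s(\mathbf A)=\min\{|||\mathbf A-\mathbf B|||:\operatorname{rank}(\mathbf B)\le s,\ \operatorname{Re}\mathbf B=0\}.$$
We write $e_r^F$ and $p_s^F$ when the norm is the Frobenius norm. The following is the main theorem.

**Theorem 2.** *Let $\mathbf A\in\mathbb Q^{n_1\times n_2}$ be pure, and let $\mathbf L\in\mathbb Q^{n_1\times n_2}$ have rank at most $r$. Then there are pure matrices $\mathbf B$ and $\widetilde{\mathbf B}$ of rank at most $\lceil3r/2\rceil$ such that*
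$$\|\mathbf A-\mathbf B\|_F\le\sqrt{10/3}\;\|\mathbf A-\mathbf L\|_F\tag{3}$$
*and, for every unitarily invariant norm,*
$$|||\mathbf A-\widetilde{\mathbf B}|||\le13\,|||\mathbf A-\mathbf L|||.\tag{4}$$
*The matrix $\widetilde{\mathbf B}$ depends only on $\mathbf L$.*

Taking $\mathbf L=\mathbf A_r$ bounds $p_{\lceil3r/2\rceil}(\mathbf A)$ by a constant multiple of $e_r(\mathbf A)$. No incoherence or singular value gap is assumed. Since $\widetilde{\mathbf B}$ does not depend on $\mathbf A$, inequality (4) also applies to inpainting, where $\mathbf L$ is an estimate of an unknown image.

The next theorem describes the smaller ranks and shows that Theorem 2 is sharp in the rank.

**Theorem 3.** *Let $r\ge1$.*

(a) *Every pure $\mathbf A$ satisfies $p_r(\mathbf A)\le5\sqrt{|||\mathbf A|||\;e_r(\mathbf A)}$.*

(b) *There are pure $3r\times3r$ matrices $\mathbf A_\varepsilon$, $0<\varepsilon\le1$, with $\|\mathbf A_\varepsilon\|_F\to\sqrt r$ as $\varepsilon\to0$, such that*
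$$e_r^F(\mathbf A_\varepsilon)\le\sqrt{2r}\,\varepsilon^2,\qquad p_s^F(\mathbf A_\varepsilon)\ge\sqrt{3r-2s}\;\varepsilon\quad\text{for all }s<3r/2.$$

(c) *If $r$ is even, then $\liminf_{\varepsilon\to0}p^F_{3r/2}(\mathbf A_\varepsilon)/e_r^F(\mathbf A_\varepsilon)\ge\sqrt3$.*

All norms are equivalent in a fixed dimension. Thus, for $s<3r/2$, part (b) excludes every bound of the form $p_s(\mathbf A)\le C\,|||\mathbf A|||^{1-\theta}e_r(\mathbf A)^\theta$ with $\theta>1/2$, even if $C$ depends on $r$, the matrix size, and the norm.

**Theorem 4.** *Every pure $\mathbf A$ satisfies $p_{3r}^F(\mathbf A)\le e_r^F(\mathbf A)$. For every $r\ge1$, there is a pure $\mathbf A$ with $p_s^F(\mathbf A)>e_r^F(\mathbf A)$ for all $s<16r/7$.*

**Theorem 5.** *Given a pure matrix $\mathbf A$ with rational components, an integer $r$, and a rational number $\tau$, it is NP-hard to decide whether $p_r^F(\mathbf A)^2\le\tau$.*

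Theorem 5 is proved in Appendix A.6. The following subsections prepare and prove the upper bounds.

### 3.1 | The real part of a projection

Let $\mathbf L$ have rank $m\ge1$, and let $\mathbf P$ be the Hermitian projection onto $\operatorname{range}(\mathbf L)$. Write
$$R=\operatorname{Re}\mathbf P=\sum_{t=1}^d\lambda_tx_tx_t^T,\qquad\lambda_1\ge\dots\ge\lambda_d>0,\tag{5}$$
where the $x_t$ are real orthonormal vectors. The $\lambda_t$ are the nonzero squared cosines of the principal angles between $\operatorname{range}(\mathbf L)$ and $\mathbb R^{n_1}$. Let $\mathcal K$ be the real space of pure vectors in $\operatorname{range}(\mathbf L)$.

**Lemma 1.** *With this notation, the following statements hold.*

(a) *We have $d=d(\mathbf L)\le4m$ and $\lambda_1\le1$. The vectors $\mathbf b_t=\lambda_t^{-1/2}\mathbf Px_t$ form a real orthonormal basis of the orthogonal complement of $\mathcal K$ in $\operatorname{range}(\mathbf L)$, and $\operatorname{Re}\mathbf b_t=\sqrt{\lambda_t}\,x_t$.*

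(b) *At least $m$ of the $\lambda_t$ are at least $1/4$.*

(c) *Let $f:[0,1)\to[0,\infty)$ be convex, with $f(0)=0$ and $f(1/4)\ge1/4$. Put $\pi_t=\min\{1,f(\lambda_t)\}$ if $\lambda_t<1$, and $\pi_t=1$ if $\lambda_t=1$. Then $\sum_t\pi_t\ge m$.*

**Lemma 2.** *Every pure matrix $\mathbf B$ satisfies $d(\mathbf B)+d(\mathbf B^*)\le4\operatorname{rank}(\mathbf B)$.*

By Lemma 2, the pure matrices of rank at most $r$ are covered by the two algebraic sets $\{d(\mathbf B)\le2r\}$ and $\{d(\mathbf B^*)\le2r\}$. If $n_1,n_2\ge3r$, neither set alone suffices, as $I_r\otimes[\mathbf i,\mathbf j,\mathbf k]$ and its conjugate transpose show after padding with zeros. The variety of these matrices is therefore reducible. This is contrary to theorem 2.11 in the arXiv version of [3], which we do not use.

### 3.2 | Reduction of the real part

The real part of a rank-$m$ matrix can have rank $4m$. We remove $m$ of its directions without increasing the quaternion rank.

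**Definition 2.** With the notation (5), a matrix $\mathbf L'$ of the same size as $\mathbf L$ is a *reduction* of $\mathbf L$ if $\operatorname{range}(\mathbf L')\subseteq\operatorname{range}(\mathbf L)$ and $x_t^T\operatorname{Re}\mathbf L'=0$ for at least $m$ indices $t\le d$. The zero matrix is its own reduction.

**Lemma 3.** *If $\mathbf L'$ is a reduction of a matrix $\mathbf L$ of rank $m$, then*
$$\operatorname{rank}(\mathbf L')\le m,\qquad\operatorname{rank}(\operatorname{Re}\mathbf L')\le d(\mathbf L)-m,\qquad d(\mathbf L'^*)\le3m.$$

The next lemma gives a reduction that is close to $\mathbf L$ in every unitarily invariant norm.

**Lemma 4.** *For $\tau>0$, let $\Pi=\sum_{\lambda_t\ge\tau}x_tx_t^T$. There is a matrix $\mathbf L'$, depending only on $\mathbf L$ and $\tau$, such that $\operatorname{range}(\mathbf L')\subseteq\operatorname{range}(\mathbf L)$ and*
$$\operatorname{Re}\mathbf L'=(I-\Pi)\operatorname{Re}\mathbf L,\qquad|||\mathbf L-\mathbf L'|||\le\frac2{\sqrt\tau}\,|||\operatorname{Re}\mathbf L|||.$$
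*Moreover, $|||(I-\Pi)\mathbf L|||\le2\sqrt\tau\,|||\mathbf L|||$. For $\tau=1/4$, the matrix $\mathbf L'$ is a reduction of $\mathbf L$.*

For the Frobenius norm, we get a better constant by adapting the reduction to $\mathbf A$. For pure $\mathbf A$ and $w>0$, define
$$\Phi_w(\mathbf A,\mathbf L)=\|\mathbf A-\operatorname{Im}\mathbf L\|_F^2+w\|\operatorname{Re}\mathbf L\|_F^2.$$
Then $\Phi_1(\mathbf A,\mathbf L)=\|\mathbf A-\mathbf L\|_F^2$ and $\Phi_w(\mathbf A^*,\mathbf L^*)=\Phi_w(\mathbf A,\mathbf L)$.

**Lemma 5.** *Let $(v,w,c)$ be $(1,\frac73,\frac73)$ or $(\frac73,3,\frac{10}7)$. For every pure $\mathbf A$, every $\mathbf L$ of the same size has a reduction $\mathbf L'$ with $\Phi_w(\mathbf A,\mathbf L')\le c\,\Phi_v(\mathbf A,\mathbf L)$.*

### 3.3 | Cancellation of the remaining real part

One quaternion rank-one term can cancel four real rank-one terms, and its norm can be kept comparable to theirs.

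**Lemma 6.** *Let $X$ be a real matrix, let $\mathbf E$ be a pure matrix of the same size, and let $g\in\{2,4\}$. There is a matrix $\mathbf M$ with $\operatorname{Re}\mathbf M=X$ such that*
$$\operatorname{rank}(\mathbf M)\le\left\lceil\frac{\operatorname{rank}(X)}g\right\rceil,\qquad\|\mathbf E+\operatorname{Im}\mathbf M\|_F^2\le\|\mathbf E\|_F^2+(g-1)\|X\|_F^2,$$
*and $|||\mathbf M|||\le g\,|||X|||$ for every unitarily invariant norm.*

Lemmas 1–6 are proved in Appendices A.1–A.5.

### 3.4 | The key steps

*Proof of Theorem 2.* Both matrices are constructed in three steps.

1. Take a reduction $\mathbf L'$ of $\mathbf L$.
2. Take $\mathbf L''$ such that $\mathbf L''^*$ is a reduction of $\mathbf L'^*$.
3. Apply Lemma 6 with $X=\operatorname{Re}\mathbf L''$ and $g=4$, and return the pure matrix $\mathbf L''-\mathbf M$.

Let $m'=\operatorname{rank}(\mathbf L')$. By Lemma 3, the first step gives $m'\le r$ and $d(\mathbf L'^*)\le3r$. The second step then gives $\operatorname{rank}(\mathbf L'')\le m'$ and $\operatorname{rank}(\operatorname{Re}\mathbf L'')\le3r-m'$. Therefore,
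$$\operatorname{rank}(\mathbf L''-\mathbf M)\le m'+\left\lceil\frac{3r-m'}4\right\rceil=\left\lceil\frac{3(r+m')}4\right\rceil\le\left\lceil\frac{3r}2\right\rceil.$$

To obtain $\mathbf B$, use the first triple of Lemma 5 in step 1, and the second triple with $\mathbf A^*$ in step 2. In step 3, take $\mathbf E=\mathbf A-\operatorname{Im}\mathbf L''$. Then $\mathbf A-\mathbf B=\mathbf E+\operatorname{Im}\mathbf M$, and
$$\|\mathbf A-\mathbf B\|_F^2\le\Phi_3(\mathbf A,\mathbf L'')\le\frac{10}7\,\Phi_{7/3}(\mathbf A,\mathbf L')\le\frac{10}3\,\|\mathbf A-\mathbf L\|_F^2.$$

To obtain $\widetilde{\mathbf B}$, use Lemma 4 with $\tau=1/4$ in steps 1 and 2, and take $\mathbf E=0$ in step 3. The first two steps do not increase the norm of the real part. Each of the three steps therefore changes the matrix by at most $4\,|||\operatorname{Re}\mathbf L|||$. Since $\mathbf A$ is pure, (1) gives
$$|||\mathbf L-\widetilde{\mathbf B}|||\le12\,|||\operatorname{Re}(\mathbf L-\mathbf A)|||\le12\,|||\mathbf A-\mathbf L|||,$$
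and (4) follows. □

*Proof of Theorem 3(a).* Let $\mathbf L=\mathbf A_r$. Note that $|||\mathbf L|||\le|||\mathbf A|||$ and $|||\operatorname{Re}\mathbf L|||\le e_r(\mathbf A)\le|||\mathbf A|||$. If $\mathbf L$ is pure, we are done. Otherwise, apply Lemma 4 with $\tau=|||\operatorname{Re}\mathbf L|||/|||\mathbf L|||$, and put $\mathbf B=\Pi\mathbf L'$. This matrix has rank at most $r$, and $\operatorname{Re}\mathbf B=\Pi(I-\Pi)\operatorname{Re}\mathbf L=0$. From $\mathbf L-\mathbf B=(I-\Pi)\mathbf L+\Pi(\mathbf L-\mathbf L')$, we get
$$|||\mathbf A-\mathbf B|||\le e_r(\mathbf A)+4\sqrt{|||\mathbf L|||\;|||\operatorname{Re}\mathbf L|||}\le5\sqrt{|||\mathbf A|||\;e_r(\mathbf A)}.\qquad\square$$

*Proof of the upper bound in Theorem 4.* Let $\mathbf L=\mathbf A_r$, so that $\operatorname{rank}(\operatorname{Re}\mathbf L)\le d(\mathbf L)\le4r$. Apply Lemma 6 with $X=\operatorname{Re}\mathbf L$, $\mathbf E=\mathbf A-\operatorname{Im}\mathbf L$, and $g=2$. The pure matrix $\mathbf L-\mathbf M$ has rank at most $3r$, and its squared error is at most $\Phi_1(\mathbf A,\mathbf L)=e_r^F(\mathbf A)^2$. □

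## 4 | EXAMPLES

We now prove the lower bounds with two explicit families of images.

### 4.1 | Images that require rank 3r/2

Let $I=I_r$, and define
$$\mathbf A_\varepsilon=\begin{bmatrix}\mathbf iI&\varepsilon\mathbf jI&\varepsilon\mathbf kI\\ \varepsilon\mathbf jI&-\varepsilon^2\mathbf iI&0\\ \varepsilon\mathbf kI&0&-\varepsilon^2\mathbf iI\end{bmatrix},\qquad \mathbf L_\varepsilon=\begin{bmatrix}\mathbf iI\\ \varepsilon\mathbf jI\\ \varepsilon\mathbf kI\end{bmatrix}(-\mathbf i)\begin{bmatrix}\mathbf iI&\varepsilon\mathbf jI&\varepsilon\mathbf kI\end{bmatrix}.$$
The matrix $\mathbf L_\varepsilon$ has rank $r$. The products
$$\mathbf j(-\mathbf i)\mathbf j=\mathbf k(-\mathbf i)\mathbf k=-\mathbf i,\qquad\mathbf j(-\mathbf i)\mathbf k=-1,\qquad\mathbf k(-\mathbf i)\mathbf j=1\tag{6}$$
show that
$$\mathbf L_\varepsilon=\mathbf A_\varepsilon+\varepsilon^2(0_r\oplus J),\qquad J=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.\tag{7}$$

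*Proof of Theorem 3(b).* Equation (7) gives $e_r^F(\mathbf A_\varepsilon)^2\le2r\varepsilon^4$. The $3r$ rows of the real unfolding of $\mathbf A_\varepsilon$ have disjoint supports and norms at least $\varepsilon$. Hence, this unfolding has $3r$ singular values of size at least $\varepsilon$. The same holds for $\mathbf A_\varepsilon^*$.

Let $\mathbf B$ be pure of rank at most $s<3r/2$. By Lemma 2, the unfolding of $\mathbf B$ or of $\mathbf B^*$ has rank at most $2s$. Unfolding preserves the Frobenius norm, so the real Eckart–Young theorem gives $\|\mathbf A_\varepsilon-\mathbf B\|_F^2\ge(3r-2s)\varepsilon^2$. □

Replacing the two blocks $-\varepsilon^2\mathbf iI$ by zero gives an image with all channel values in $[0,1]$. The same argument applies to it, with $e_r^F\le2\sqrt r\,\varepsilon^2$.

*Proof of Theorem 3(c).* Fix an even $r$, and let $\varepsilon\to0$. Let $\mathbf B$ be a best pure approximation of $\mathbf A=\mathbf A_\varepsilon$ of rank at most $3r/2$. By Theorem 2, $\mathbf B=\mathbf A+O(\varepsilon^2)$. Partition both matrices into blocks of orders $r$ and $2r$. The block $\mathbf B_{11}=\mathbf iI+O(\varepsilon^2)$ is invertible, so its Schur complement $\mathbf S$ has rank at most $r/2$. By (7),
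$$\mathbf S=\mathbf B_{22}-\mathbf B_{21}\mathbf B_{11}^{-1}\mathbf B_{12}=(\mathbf B_{22}-\mathbf A_{22})-\varepsilon^2J+O(\varepsilon^3).$$
The term in parentheses is pure. Thus, (1) gives $\|\mathbf S\|_*\ge\|\operatorname{Re}\mathbf S\|_*\ge2r\varepsilon^2-O(\varepsilon^3)$, and
$$\|\mathbf S\|_F^2\ge\frac{\|\mathbf S\|_*^2}{r/2}\ge8r\varepsilon^4-O(\varepsilon^5).$$
Subtracting $\|\operatorname{Re}\mathbf S\|_F^2=2r\varepsilon^4+O(\varepsilon^5)$, we find
$$\|\mathbf A-\mathbf B\|_F^2\ge\|\mathbf A_{22}-\mathbf B_{22}\|_F^2\ge6r\varepsilon^4-O(\varepsilon^5).$$
In particular, $\operatorname{rank}(\mathbf A)>r$. Hence $0<e_r^F(\mathbf A)^2\le2r\varepsilon^4$, and the claim follows. □

### 4.2 | Images for which some loss is unavoidable

*Proof of the lower bound in Theorem 4.* Let $\mathbf u=(1,\mathbf i,\mathbf j,\mathbf k)^T$ and $\mathbf A=I_r\otimes(\mathbf{uu}^*-I_4)$. This matrix is pure, and it equals $4\mathbf P-I_{4r}$ for a Hermitian projection $\mathbf P$ of rank $r$. Its singular values are $3$, repeated $r$ times, and $1$, repeated $3r$ times. Hence, $\|\mathbf A\|_F^2=12r$ and $e_r^F(\mathbf A)^2=3r$.

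Since $p_s^F$ is nonincreasing in $s$, we may assume $2r\le s<16r/7$. Put $c=4r/s\le2$, and let $\mathbf B$ be pure of rank at most $s$. Then $\langle I,\mathbf B\rangle=0$. We use the quaternion von Neumann inequality $\langle\mathbf C,\mathbf B\rangle\le\sum_t\sigma_t(\mathbf C)\sigma_t(\mathbf B)$ (proposition 1 in [2]) and the Cauchy–Schwarz inequality to get
$$\langle\mathbf A,\mathbf B\rangle=\langle4\mathbf P-cI,\mathbf B\rangle\le\kappa\|\mathbf B\|_F,\qquad\kappa^2=r(4-c)^2+(s-r)c^2=16r-\frac{16r^2}s.$$
It follows that $\|\mathbf A-\mathbf B\|_F^2\ge12r-\kappa^2=16r^2/s-4r>3r$. □

### 4.3 | The comparison

Table 1 compares the results with the earlier bound.

**TABLE 1** Frobenius error of pure approximation, where $e=e_r^F(\mathbf A)$

| Allowed rank | Guaranteed error | Lower bound | Source |
|---|---|---|---|
| $r$ | $5(\lVert\mathbf A\rVert_F\,e)^{1/2}$ | Exponent $1/2$ is optimal below rank $3r/2$ | Theorem 3 |
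| $\lceil3r/2\rceil$ | $1.826\,e$ | Factor at least $1.732$ for even $r$ | Theorems 2 and 3 |
| $3r$ | $e$ | Factor $1$ fails below rank $16r/7$ | Theorem 4 |
| $4r$ | $e$ | | Deleting the real part [3] |

## 5 | CONCLUSION

We have determined the rank at which the Eckart–Young–Mirsky theorem holds for color images up to a constant. The singular values after the $r$th control the distance to the color images of rank $\lceil3r/2\rceil$ linearly. At ranks from $r$ up to this threshold, they control it only through a square root. The approximation of rank $\lceil3r/2\rceil$ is obtained from a fixed number of spectral decompositions, while the exact problem at rank $r$ is NP-hard.

We have not determined the optimal constants. The best constant in (3) lies between $\sqrt3$ and $\sqrt{10/3}$, and the constant in (4) has not been optimized. The least rank that always gives the Frobenius truncation error with no loss lies between $16r/7$ and $3r$.

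## APPENDIX

Lemmas 2–5 are trivial for the zero matrix, so we assume positive rank in their proofs.

### A.1 | Proof of Lemma 1

(a) Consider the real-linear map $T:\operatorname{range}(\mathbf L)\to\mathbb R^{n_1}$ given by $T\mathbf y=\operatorname{Re}\mathbf y$. Its domain has dimension $4m$, its kernel is $\mathcal K$, its norm is at most $1$, and its rank is $d(\mathbf L)$ by (2). For real $x$, we have $\langle T\mathbf y,x\rangle=\langle\mathbf y,x\rangle=\langle\mathbf y,\mathbf Px\rangle$. Hence, $T^*x=\mathbf Px$ and $TT^*=R$. The nonzero singular values of $T$ are therefore $\sqrt{\lambda_t}$, with left singular vectors $x_t$ and right singular vectors $\mathbf b_t$. This proves (a).

(b) Suppose that fewer than $m$ eigenvalues are at least $1/4$. Then some nonzero $\mathbf y\in\operatorname{range}(\mathbf L)$ satisfies the quaternion-linear equations $x_t^T\mathbf y=0$ for all the corresponding indices. It follows that
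$$\mathbf y^*R\mathbf y=\sum_t\lambda_t|x_t^T\mathbf y|^2<\tfrac14\|\mathbf y\|^2=\tfrac14\mathbf y^*\mathbf{Py},$$
which contradicts (1).

(c) The assumptions imply that $f$ is nondecreasing. Thus, the indices with $\pi_t=1$ are $1,\dots,N$ for some $N\ge0$. If $N\ge m$, we are done. Otherwise, put $m'=m-N$. Choose a quaternion subspace of $\operatorname{range}(\mathbf L)$ of dimension $m'$ on which $x_1^T,\dots,x_N^T$ vanish. Let $\mathbf P'$ be its Hermitian projection, and let $R'=\operatorname{Re}\mathbf P'$.

We have $R'\preceq R$, and $R'x_t=0$ for $t\le N$. With $Q=I-\sum_{t\le N}x_tx_t^T$, it follows that
$$R'=QR'Q\preceq QRQ=\sum_{t>N}\lambda_tx_tx_t^T.$$
Hence, the $l$th largest eigenvalue $\mu_l$ of $R'$ is at most $\lambda_{N+l}<1$, where both lists are padded with zeros. The matrix $R'$ has trace $m'$, and its rank is at most $4m'$ by (a). Jensen's inequality now gives
$$\sum_{t>N}\pi_t=\sum_{t>N}f(\lambda_t)\ge\sum_{l=1}^{4m'}f(\mu_l)\ge4m'f(1/4)\ge m-N.\qquad\square$$

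### A.2 | Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Apply Lemma 1(a) to $\mathbf L=\mathbf B$. All columns of $\mathbf B$ lie in $\mathcal K$, which has real dimension $4\operatorname{rank}(\mathbf B)-d(\mathbf B)$. By (2), this dimension is at least $d(\mathbf B^*)$. □

*Proof of Lemma 3.* The first inequality follows from the inclusion of ranges. The columns of $\operatorname{Re}\mathbf L'$ lie in the span of $x_1,\dots,x_d$ and are orthogonal to at least $m$ of these vectors. This gives the second inequality.

Every column $\mathbf y$ of $\mathbf L'$ satisfies $\langle\mathbf b_t,\mathbf y\rangle=\lambda_t^{-1/2}x_t^T\operatorname{Re}\mathbf y$. Thus, all columns lie in the $4m$-dimensional real space $\operatorname{range}(\mathbf L)$ and are orthogonal to the same $m$ vectors $\mathbf b_t$. The third inequality follows from (2). □

### A.3 | Proof of Lemma 4

Put
$$C=\sum_{\lambda_t\ge\tau}\lambda_t^{-1}x_tx_t^T,\qquad\mathbf L'=\mathbf L-\mathbf PC\operatorname{Re}\mathbf L.$$
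The columns of $\mathbf L'$ lie in $\operatorname{range}(\mathbf L)$. Since $C\operatorname{Re}\mathbf L$ is real and $RC=\Pi$, we have $\operatorname{Re}\mathbf L'=(I-\Pi)\operatorname{Re}\mathbf L$. By (1),
$$\|\mathbf PC\|^2=\|C\mathbf PC\|\le4\|CRC\|=4\|C\|\le4/\tau$$
and
$$\|(I-\Pi)\mathbf P\|^2=\|(I-\Pi)\mathbf P(I-\Pi)\|\le4\|(I-\Pi)R(I-\Pi)\|\le4\tau.$$
Together with $\mathbf L=\mathbf{PL}$, these give the two norm bounds. The last assertion follows from Lemma 1(b). □

### A.4 | Proof of Lemma 5

By Lemma 1(a), the vectors $\operatorname{Im}\mathbf b_t$ are orthogonal to each other and to $\mathcal K$, and $\|\operatorname{Im}\mathbf b_t\|^2=1-\lambda_t$. For $\lambda_t<1$, put $\mathbf c_t=\operatorname{Im}\mathbf b_t/\sqrt{1-\lambda_t}$. Decompose a column $\mathbf a$ of $\mathbf A$ as
$$\mathbf a=\mathbf a_0+\sum_{\lambda_t<1}\alpha_t\mathbf c_t+\mathbf a_\perp,$$
where $\mathbf a_0\in\mathcal K$, the $\alpha_t$ are real, and $\mathbf a_\perp$ is orthogonal to $\mathcal K$ and to all $\mathbf c_t$. Set $\alpha_t=0$ if $\lambda_t=1$.

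A vector in $\operatorname{range}(\mathbf L)$ has the form $\mathbf y=\mathbf y_0+\sum_t\beta_t\mathbf b_t$, with $\mathbf y_0\in\mathcal K$ and real $\beta_t$. It satisfies
$$\|\mathbf a-\operatorname{Im}\mathbf y\|^2+w\|\operatorname{Re}\mathbf y\|^2=\|\mathbf a_\perp\|^2+\|\mathbf a_0-\mathbf y_0\|^2+\sum_t\Big[\big(\alpha_t-\sqrt{1-\lambda_t}\,\beta_t\big)^2+w\lambda_t\beta_t^2\Big].$$
The $t$th bracket equals $\alpha_t^2$ at $\beta_t=0$. Its minimum is $\alpha_t^2\varphi_w(\lambda_t)$, where
$$\varphi_w(\lambda)=\frac{w\lambda}{1-\lambda+w\lambda},\qquad\text{attained at}\quad\beta_t=\frac{\sqrt{1-\lambda_t}\,\alpha_t}{1-\lambda_t+w\lambda_t}.\tag{A1}$$
Let $\rho$ and $h_t$ be the sums of $\|\mathbf a_\perp\|^2$ and $\alpha_t^2$, respectively, over all columns of $\mathbf A$. Applying the above with weight $v$ to the columns of $\mathbf L$ gives
$$\Phi_v(\mathbf A,\mathbf L)\ge\rho+\sum_th_t\varphi_v(\lambda_t).\tag{A2}$$

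Put $\kappa_t=h_t(1-\varphi_w(\lambda_t))\ge0$, and let $S$ consist of $m$ indices with the smallest $\kappa_t$. This is possible because $d\ge m$ by Lemma 1(b). Define each column of $\mathbf L'$ by taking $\mathbf y_0=\mathbf a_0$, $\beta_t=0$ for $t\in S$, and $\beta_t$ as in (A1) for $t\notin S$. Then $\mathbf L'$ is a reduction of $\mathbf L$, and
$$\Phi_w(\mathbf A,\mathbf L')=\rho+\sum_th_t\varphi_w(\lambda_t)+\sum_{t\in S}\kappa_t.\tag{A3}$$

On $[0,1)$, consider $f=(c\varphi_v-\varphi_w)/(1-\varphi_w)$. For the first triple,
$$f(\lambda)=\frac{28\lambda^2}{9(1-\lambda)},\qquad f(1/4)=\frac7{27}>\frac14.$$
For the second triple,
$$f(\lambda)=\frac{\lambda(1+8\lambda)}{(3+4\lambda)(1-\lambda)}=-2+\frac{15}{7(3+4\lambda)}+\frac9{7(1-\lambda)},\qquad f(1/4)=\frac14.$$
Both functions are nonnegative and convex, and they vanish at zero. Lemma 1(c) gives numbers $\pi_t\in[0,1]$ with sum at least $m$. By the choice of $S$, and since $h_t=0$ when $\lambda_t=1$,
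$$\sum_{t\in S}\kappa_t\le\sum_t\pi_t\kappa_t\le\sum_th_t\big(c\varphi_v(\lambda_t)-\varphi_w(\lambda_t)\big).$$
Substitute this into (A3), and use $c\ge1$ and (A2). □

### A.5 | Proof of Lemma 6

Let $X=\sum_t\sigma_tu_tv_t^T$ be a real SVD, with the positive singular values in nonincreasing order. Divide the indices into consecutive groups of size $g$, the last possibly smaller. Within each group $G$, choose distinct units $\vartheta_t\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. For signs $\omega_t=\pm1$, define
$$\mathbf M=\sum_G\Big(\sum_{t\in G}\omega_t\sqrt{\sigma_t}\,u_t\vartheta_t\Big)\Big(\sum_{l\in G}\omega_l\sqrt{\sigma_l}\,v_l\vartheta_l\Big)^*.$$
The rank bound is immediate. The product $\vartheta_t\vartheta_l^*$ equals $1$ for $t=l$ and is pure for distinct $t,l\in G$. Hence, $\operatorname{Re}\mathbf M=X$.

The nonzero singular values of $\mathbf M$ are the sums $\sum_{t\in G}\sigma_t$. The $l$th sum is at most $g\sigma_l$, so $|||\mathbf M|||\le g\,|||X|||$. By the Cauchy–Schwarz inequality, $\|\mathbf M\|_F^2\le g\|X\|_F^2$, and thus $\|\operatorname{Im}\mathbf M\|_F^2\le(g-1)\|X\|_F^2$.

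Finally, the imaginary part of each summand has mean zero over the choices of its signs. We can therefore choose the signs, one group at a time, so that $\langle\mathbf E,\operatorname{Im}\mathbf M\rangle\le0$. □

### A.6 | Proof of Theorem 5

Deciding whether a simple graph has a cut with at least $c$ edges is NP-complete [13]. Take a graph on the vertices $1,\dots,r$, with adjacency matrix $\Delta_0$ and maximum cut size $\mu$. Put $n=2r$. All constants in $O(\cdot)$ below are absolute, and matrix remainders are measured in the spectral norm. By adding isolated vertices, we may assume that $n$ exceeds any fixed constant.

Set $\eta=n^{-5}$, $\delta=n^{-15}$, and $N=n^{86}$. Let $\Gamma_0=\operatorname{diag}(1,\dots,r)$ and $\Lambda_0=I_r+\delta\Gamma_0$, and define the real symmetric $n\times n$ matrices
$$\Gamma=\Gamma_0\oplus\Gamma_0,\quad\Delta=\Delta_0\oplus0_r,\quad\Lambda=\Lambda_0\oplus\Lambda_0,\quad G=\Gamma+2\eta\Delta,\quad Y=I+\delta G.$$
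Note that $\|\Gamma\|$, $\|G\|$, and $\|\Delta\|_F$ are at most $n$, and that $\|Y\|\le2$. Let $Y_1$ and $Y_2$ consist of the first and last $r$ rows of $Y$. The instance is the pure $3r\times3r$ matrix
$$\mathbf A=\begin{bmatrix}N\Lambda_0^{-1}\mathbf i&Y_1\mathbf j+Y_2\mathbf k\\Y_1^T\mathbf k-Y_2^T\mathbf j&0\end{bmatrix}.$$
Its components are rational numbers with $O(\log n)$ bits. We will show that
$$p_r^F(\mathbf A)^2=\operatorname{Tr}(Y^2)-n^{-40}\big(4\mu+O(1/n)\big).\tag{A4}$$
Then $\mu\ge c$ if and only if $p_r^F(\mathbf A)^2\le\operatorname{Tr}(Y^2)-n^{-40}(4c-2)$, which proves the theorem.

#### A.6.1 | From cuts to projections

For a real orthogonal projection $P$ on $\mathbb R^n$, of any rank, write $[H,P]=HP-PH$ and define
$$q(P)=\langle[\Gamma,P],[G,P]\rangle=\|[\Gamma+\eta\Delta,P]\|_F^2-\eta^2\|[\Delta,P]\|_F^2.$$
We claim that
$$\min_Pq(P)=-\eta^2\big(2\mu+O(1/n)\big).\tag{A5}$$

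Let $Q$ be the leading $r\times r$ block of $P$. If $Q=\operatorname{diag}(a_1,\dots,a_r)+O(\eta n^2)$ with $a_t\in[0,1]$, then
$$\begin{aligned}\|[\Delta,P]\|_F^2&=2\operatorname{Tr}(\Delta_0^2Q)-2\operatorname{Tr}(\Delta_0Q\Delta_0Q)\\&=2\sum_{\text{edges }\{t,l\}}(a_t+a_l-2a_ta_l)+O(\eta n^4).\end{aligned}\tag{A6}$$
The sum is the expected cut size when the vertices are selected independently with probabilities $a_t$. It is therefore at most $\mu$.

Since $q(0)=0$, a minimizer satisfies $q(P)\le0$. By the Cauchy–Schwarz inequality, this implies
$$\|[\Gamma,P]\|_F\le2\eta\|[\Delta,P]\|_F=O(\eta n^2).$$
The leading block of $[\Gamma,P]$ has entries $(t-l)Q_{tl}$. Hence, (A6) applies with $a_t=Q_{tt}$, and $q(P)\ge-\eta^2(2\mu+O(1/n))$.

For the reverse inequality, let $v_1,\dots,v_r$ be orthonormal eigenvectors of $\Gamma_0+\eta\Delta_0$, with eigenvalues $\nu_1\le\dots\le\nu_r$. Weyl's inequality gives $|\nu_t-t|\le\eta n\le1/2$. From $(\Gamma_0-\nu_tI)v_t=-\eta\Delta_0v_t$, the part of $v_t$ outside coordinate $t$ has norm at most $2\eta n$. Let $S$ be one side of a maximum cut, and take $P=(\sum_{t\in S}v_tv_t^T)\oplus0_r$. This projection commutes with $\Gamma+\eta\Delta$, and (A6) applies with $(a_t)$ the indicator vector of $S$. This proves (A5).

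#### A.6.2 | From projections to pairs of subspaces

For $P$ as above, let $P'$ be the orthogonal projection onto $\Lambda\operatorname{range}(P)$, and put
$$F(P)=\|(I-P)Y\|_F^2+\|YP'\|_F^2.$$
Since $\operatorname{Tr}P'=\operatorname{Tr}P$,
$$F(P)=\operatorname{Tr}(Y^2)+\operatorname{Tr}\big((P'-P)(2\delta G+\delta^2G^2)\big).$$
Writing $P=WW^T$ with $W^TW=I$, we have
$$P'=\Lambda W(W^T\Lambda^2W)^{-1}W^T\Lambda=P+\delta(\Gamma P+P\Gamma-2P\Gamma P)+O(\delta^2n^2).$$
Expanding the commutators shows that $\operatorname{Tr}((\Gamma P+P\Gamma-2P\Gamma P)G)=q(P)$. Therefore, $F(P)=\operatorname{Tr}(Y^2)+2\delta^2q(P)+O(\delta^3n^4)$. By (A5),
$$F_*:=\min_PF(P)=\operatorname{Tr}(Y^2)-n^{-40}\big(4\mu+O(1/n)\big).\tag{A7}$$

#### A.6.3 | From pairs of subspaces to color images

It remains to show that $p_r^F(\mathbf A)^2=F_*+O(n^{-41})$. Partition a pure matrix $\mathbf B$ in the same way as $\mathbf A$, and write
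$$\mathbf B_{12}=X_0\mathbf i+X_1\mathbf j+X_2\mathbf k,\qquad\mathbf B_{21}=Z_0\mathbf i+Z_1\mathbf k-Z_2\mathbf j,$$
$$X=\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad Z=[Z_1,Z_2].$$
For $\mathbf A$ itself, $X=Z=Y$. The terms containing $X_0$ or $Z_0$ in the following product are pure, so (6) gives
$$\operatorname{Re}\big(\mathbf B_{21}(-\mathbf i\Lambda_0)\mathbf B_{12}\big)=Z\Lambda X.\tag{A8}$$

For the upper bound, let $P$ minimize $F$. Take $X=PY$, $Z=Y(I-P')$, $X_0=0$, $Z_0=0$, and $\mathbf B_{11}=\mathbf A_{11}$. Set $\mathbf B_{22}=\mathbf B_{21}\mathbf B_{11}^{-1}\mathbf B_{12}$, so that $\mathbf B$ has rank $r$. Since $Z\Lambda X=0$, equation (A8) shows that $\mathbf B_{22}$ is pure. Moreover,
$$\|\mathbf A-\mathbf B\|_F^2=F_*+\|\mathbf B_{22}\|_F^2=F_*+O(n^2/N^2).$$

For the lower bound, let $\mathbf B$ be a best pure approximation of rank at most $r$. The upper bound gives $\|\mathbf A-\mathbf B\|_F=O(\sqrt n)$. Thus, $\mathbf B_{12}$ and $\mathbf B_{21}$ have norm $O(\sqrt n)$, the block $\mathbf B_{11}$ is invertible, and
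$$N\mathbf B_{11}^{-1}=-\mathbf i\Lambda_0+O(\sqrt n/N).$$
It follows that $\mathbf B$ has rank exactly $r$, and that $\mathbf B_{21}\mathbf B_{11}^{-1}\mathbf B_{12}=\mathbf B_{22}$ is pure. With $\xi=n^{-42}$, equation (A8) gives
$$\|Z\Lambda X\|=O(n^{3/2}/N)\le\xi^2.$$

Let $P$ project onto the span of the left singular vectors of $X$ whose singular values exceed $\xi$. Then $\|(I-P)X\|\le\xi$. Also, $P=XH$ for a matrix $H$ with $\|H\|\le1/\xi$, so $\|Z\Lambda P\|\le\xi$. Since $P'=\Lambda P\Lambda^{-1}P'$ and $\|\Lambda^{-1}\|\le1$, we get $\|ZP'\|\le\xi$. By the triangle inequality,
$$\sqrt{F_*}\le\sqrt{F(P)}\le\big(\|Y-X\|_F^2+\|Y-Z\|_F^2\big)^{1/2}+\sqrt{2n}\,\xi\le\|\mathbf A-\mathbf B\|_F+\sqrt{2n}\,\xi.$$
Squaring gives $F_*\le p_r^F(\mathbf A)^2+O(n^{-41})$. Together with the upper bound and (A7), this proves (A4). □
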